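# A Critical Inhomogeneity for Moment Control of Spin Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment methods learn a policy for a continuum of agents through a hierarchy of truncated moment systems. For the Bloch ensemble of Zhang and Li (2025), with radio frequency inhomogeneity $\beta\in[1-\delta,1+\delta]$, we ask whether the minimum-energy policies that steer the truncated systems exactly also steer the ensemble. We prove that they do so, in $L^2$ and in the limit, if and only if $\delta\le\delta_c$. The threshold $\delta_c\approx0.82$ does not depend on the polynomial basis. Below it, we determine the leading term of the energy and the exact exponential rate of the error. Above it, every optimal policy of a high hierarchy leaves a fixed fraction of the spins in the wrong hemisphere. Uniform sampling of the spins, in contrast, converges for every $\delta<1$. The proofs reduce the control problem exactly to an extremal problem for entire functions. They also give the sharp constant in the cost of exciting the ensemble to accuracy $\varepsilon$, and show that each order of robustness costs asymptotically four times the Laplace limit in pulse area.

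## 1. Introduction

Robust excitation of nuclear spins is a basic instance of population-level control. A single pair of radio frequency (rf) fields must carry a whole sample from equilibrium to an excited state, although each spin feels the fields with a different strength. Zhang and Li (2025) treat such tasks with a filtrated reinforcement learning architecture. The population is represented by its moments, and each hierarchy of the filtration is a control problem for finitely many of them. Part of their motivation is a linear example in which policies learned from sampled agents do not appear to converge, whereas policies learned from moments do.

The excitation task is to reach the target with minimum energy. Zhang and Li implement it with a fixed terminal penalty, which leaves a residual error at every truncation order. The natural remedy is to require each hierarchy to reach its target exactly. The energy then diverges along the filtration, and convergence arguments for bounded policies no longer apply. This raises a question: *what does the $N$th hierarchy cost, and does its optimal policy excite the actual spins?*

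**Our contributions.** We answer the convergence question for every inhomogeneity, and find the asymptotic cost whenever convergence holds. The results are as follows.

- An exact characterization of the least energy that excites a finite set of spins (Theorem 5).
- A sharp threshold $\delta_c$ for the moment filtration, with the exact energy and error rates below it (Theorem 10). Uniform sampling has no such threshold (Theorem 11).
- The sharp constant in the least pulse area needed for uniform accuracy $\varepsilon$, over all policies, and a sampling law that attains it (Theorem 13).
- The speed limit $(4\lambda+o(1))N$ for excitation or inversion with error $O((\beta-1)^N)$, where $\lambda=0.66274\ldots$ is the Laplace limit (Theorem 14).

**Related works.** Approximate controllability of the Bloch ensemble is due to Li and Khaneja (2009). Baker et al. (2024) compute minimum-energy, fixed-endpoint policies from truncated Legendre moment systems. Convergence of finite-dimensional designs has been studied for linear ensembles (Ning et al., 2024) and for fixed cost functionals (Scagliotti, 2023; Zhang and Li, 2025). These results do not cover exact steering of a nonlinear hierarchy.

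The closest work on costs is by Van Damme et al. (2017). They computed the minimal areas $1.86\pi$, $2.71\pi$ and $3.56\pi$ for inversion robust to orders one, two and three, and noticed the linear trend. Theorem 14 proves asymptotic linearity, with slope $4\lambda=0.8438\ldots\pi$. Cao et al. (2023) compute robust speed limits numerically, and Zeng and Deng (2025) bound them at first order. For trains of equal rotations, Low et al. (2016) characterize the achievable responses, and such trains achieve costs of order $N$ and $\log(1/\varepsilon)$ (see also Torosov and Vitanov, 2011; Yoder et al., 2014). To our knowledge, the sharp constants over arbitrary pulses are new.

Several tools are borrowed. Lemma 2 is the layer stripping of Shinnar and Le Roux (Pauly et al., 1991), in the resonant form of Low et al. (2016). The periodization in Lemma 3 is that of Lewitan (1937). Lemma 4 is an interpolation of the sign function of the kind used by Holt and Vaaler (1996) and Littmann (2005). Majorization by Green functions and discretization of potentials are standard in weighted approximation (Saff and Totik, 1997). Eremenko and Yuditskii (2007) solve a related, unconstrained extremal problem for the sign function.

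## 2. Policy Learning for Exact Excitation of Spin Ensembles

This section identifies each hierarchy with a finite population of spins. It then converts the control problem for such a population into a problem about one scalar function.

### 2.1 Moment hierarchies as finite spin populations

Let $\Omega=[a,b]=[1-\delta,1+\delta]$ with $0<\delta<1$. The Bloch ensemble is

$$
\frac{d}{dt}x(t,\beta)=\beta A(t)x(t,\beta),\qquad
A=\begin{bmatrix}0&0&-u\\0&0&v\\u&-v&0\end{bmatrix},\qquad x(0,\beta)=e_3,
\tag{1}
$$

and the target is $e_1$. A policy $(u,v)\in L^2([0,T],\mathbb R^2)$ has *energy* $\int_0^T(u^2+v^2)\,dt$ and *area* $\ell=\int_0^T\sqrt{u^2+v^2}\,dt$. The energy is at least $\ell^2/T$. Reparameterizing time to constant amplitude gives equality and preserves all terminal states. Hence minimum-energy policies have minimum area. The minimum area is also the minimum duration under the bound $u^2+v^2\le1$.

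Fix a probability density $w$ that is positive almost everywhere on $\Omega$, with orthonormal polynomials $\Phi_0=1,\Phi_1,\dots$. The moments $m_k=\int_\Omega\Phi_kx\,w\,d\beta$ satisfy $\dot m=(J\otimes A)m$, where $J$ is the Jacobi matrix of $w$. The moment system in Appendix D.2 of Zhang and Li (2025) corresponds to the Chebyshev weight of the second kind. The *$N$th hierarchy* is the problem of steering

$$
\frac{d}{dt}\widehat m=(J_N\otimes A)\widehat m
\quad\text{from }(e_3,0,\dots,0)\text{ to }(e_1,0,\dots,0)
\tag{2}
$$

with minimum energy, where $J_N$ is the leading $N\times N$ block of $J$.

**Proposition 1.** *A policy achieves (2) if and only if $x(T,\beta_j)=e_1$ at the $N$ zeros $\beta_j$ of $\Phi_N$.*

*Proof.* The vectors $(\Phi_k(\beta_j))_{k<N}$ form an eigenbasis of the symmetric matrix $J_N$, with eigenvalues $\beta_j$ (Golub and Welsch, 1969). The invertible change of variables $y_j=\sum_{k<N}\Phi_k(\beta_j)\widehat m_k$ therefore turns (2) into $N$ copies of (1), each steered from $e_3$ to $e_1$. ∎

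For every such $w$, the empirical distribution of these zeros converges to the arcsine law on $\Omega$ (Szegő, 1975, Theorem 12.7.2).

### 2.2 Optimal policies and entire functions

Let $B=\{\beta_1,\dots,\beta_N\}\subset(0,\infty)$ be a set of *nodes*, with repetitions allowed. A policy *excites* $B$ if $x(T,\cdot)-e_1$ vanishes on $B$, counting multiplicity. Let $L(B)$ be the infimum of the areas of such policies. A policy attaining it is *optimal*.

The *profile* of a policy is $f=x_1(T,\cdot)$. For real $\beta$,

$$
|x(T,\beta)-e_1|^2=2(1-f(\beta)).
\tag{3}
$$

Let $\mathcal P_L$ consist of the odd entire functions of exponential type at most $L$ that map $\mathbb R$ into $[-1,1]$. By the Phragmén–Lindelöf and Bernstein inequalities (Boas, 1954), they satisfy

$$
|f(z)|\le e^{L|\operatorname{Im}z|},\qquad |f'(z)|\le Le^{L|\operatorname{Im}z|}.
$$

Let $\mathcal P_L(B)$ consist of those $f\in\mathcal P_L$ for which $\prod_j(z-\beta_j)^2$ divides $1-f$.

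The solution of (1) is entire in its parameter. Since $A$ is skew-symmetric, Gronwall's inequality gives $|x(T,z)|\le e^{\ell|\operatorname{Im}z|}$. With $D=\operatorname{diag}(-1,-1,1)$ we have $DAD=-A$, so $x(T,-z)=Dx(T,z)$. Thus a policy of area $\ell$ has its profile in $\mathcal P_\ell$. By (3), it excites $B$ exactly when the profile lies in $\mathcal P_\ell(B)$. The next two lemmas supply a converse.

**Lemma 2.** *Let $X:\mathbb R\to\mathbb S^2$ be a trigonometric polynomial of degree at most $d$, with $X(0)=e_3$ and $X(-\theta)=DX(\theta)$. For each $h>0$, some policy of area at most $dh$ has $x(T,\beta)=X(h\beta)$. Every odd real trigonometric polynomial of degree at most $d$ that is bounded by $1$ is the first component of such an $X$.*

*Proof.* See Appendix A. ∎

Call $f\in\mathcal P_L(B)$ *strict* if

$$
\frac{1-f(\beta)}{\prod_j(\beta-\beta_j)^2}>0\ \text{ on }[0,\infty),\qquad
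\limsup_{\beta\to+\infty}f(\beta)<1,\qquad \inf_{[0,\infty)}f>-1 .
$$

**Lemma 3.** *If $\mathcal P_L(B)$ contains a strict function, then $L(B)<L$.*

*Proof.* See Appendix B. ∎

To produce strict functions, fix $\epsilon>0$, put $\tau=\epsilon/(2N)$, and define

$$
\phi(z)=1-c\prod_{j}(z^2-\beta_j^2)^2\Big(\frac{\tau z-\sin\tau z}{z^3}\Big)^{2N}.
\tag{4}
$$

This function is even and of type at most $\epsilon$. We take $c>0$ so small that $\frac12\le\phi\le1$ on $\mathbb R$. The quotient $(1-\phi)/\prod_j(\beta-\beta_j)^2$ is positive on $[0,\infty)$, and $1-\phi$ has a positive limit at infinity. So the first two conditions for strictness hold whenever $1-f\ge\theta(1-\phi)$ on $[0,\infty)$ for some $\theta>0$.

Call $F$ an *annihilator* of $B$ if it is an even entire function of exponential type that is real and bounded on $\mathbb R$, vanishes on $B$ with multiplicity, and satisfies $F(iy)\ge1$ for all real $y$.

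**Lemma 4.** *If $F$ is an annihilator of type at most $\tau$, there is an odd real entire function $g$ of type at most $2\tau$ such that $1-F^2\le g\le1$ on $(0,\infty)$. In particular, if $|F|\le1$ on $\mathbb R$, then $g\in\mathcal P_{2\tau}(B)$.*

*Proof.* Set

$$
g(z)=\frac2\pi\int_0^\infty\frac{z}{z^2+y^2}\Big(1-\frac{F(z)^2}{F(iy)^2}\Big)dy .
$$

For each $y>0$ the integrand is entire in $z$. Given $R>0$, apply the maximum principle on a circle of radius $R'\in\{R+1,R+3\}$ with $|R'-y|\ge1$. For $|z|\le R$, this bounds the integrand by

$$
(R+4)^3\Big(1+\max_{|\zeta|\le R+3}|F(\zeta)|^2\Big)\Big/(1+y^2).
$$

Hence $g$ is entire of type at most $2\tau$. For $\beta>0$,

$$
1-g(\beta)=F(\beta)^2\cdot\frac2\pi\int_0^\infty\frac{\beta}{\beta^2+y^2}\frac{dy}{F(iy)^2}\in[0,F(\beta)^2].\qquad∎
$$

**Theorem 5 (Exact reduction).** *Optimal policies exist, and*

$$
L(B)=\min\{L:\mathcal P_L(B)\neq\varnothing\}\le\sum_j\frac{\pi}{\beta_j}.
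$$

*Proof.* Let $f\in\mathcal P_L(B)$. Then $\phi f\in\mathcal P_{L+\epsilon}(B)$ and $1-\phi f\ge1-\phi$. On $[0,\infty)$, $\phi$ equals $1$ only at the nodes, where $f=1$, and its limit is below $1$. Thus $\inf_{[0,\infty)}\phi f>-1$, and $\phi f$ is strict. Lemma 3 gives $L(B)\le L$ as $\epsilon\to0$.

Applying Lemma 4 to $\prod_j\cos(\pi z/(2\beta_j))$ now gives the stated upper bound. The terminal state of (1) is sequentially continuous for weak $L^2$ convergence of policies, locally uniformly in $\beta\in\mathbb C$. Hence a minimum-energy policy exists, and its profile belongs to $\mathcal P_{L(B)}(B)$. ∎

## 3. Convergence of Optimal Policies via Logarithmic Potentials

We now let the number of nodes grow. We show that one number, computed from their limiting distribution, decides whether optimal policies excite the spins between the nodes.

### 3.1 The potential of a node distribution

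In this subsection, $\Omega=[a,b]$ with $0<a\le b$.

**Assumption N1.** Each $B_N\subset\Omega$ has $N$ nodes, and the empirical distributions $\mu_N$ converge weakly to $\mu$. The function

$$
M(q)=\int\Big[\operatorname{arccosh}\frac qr-\frac{q}{\sqrt{q^2-r^2}}\Big]d\mu(r)
\tag{5}
$$

has a zero $q>b$.

Since $M'(q)=q^2\int(q^2-r^2)^{-3/2}d\mu>0$ and $M(\infty)=\infty$, the zero is unique, and it exists whenever $M(b+)<0$.

**Assumption N2.** We have $a<b$, the support of $\mu$ is $\Omega$, and $\int\log|z-r|\,d\mu(r)$ is continuous on $\mathbb C$.

On $\mathcal D=\mathbb C\setminus\{\beta\in\mathbb R:|\beta|\ge q\}$, let $s(z)=\sqrt{q^2-z^2}$ with $\operatorname{Re}s>0$. Then $\operatorname{Re}s\ge|\operatorname{Im}z|$. Under integrals we abbreviate $k=s(r)$. Define

$$
G(z,r)=\log\Big|\frac{s(z)+s(r)}{s(z)-s(r)}\Big|,\qquad \sigma=2\int\frac{d\mu}{k},
$$

$$
\Lambda(z)=\sigma\operatorname{Re}s(z)-\int G(z,r)\,d\mu(r),\qquad \gamma=\max_\Omega\Lambda .
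\tag{6}
$$

Because $G(0,r)=2\operatorname{arccosh}(q/r)$, the condition $M(q)=0$ says exactly that $\Lambda(0)=0$.

We use two standard facts. The first is the *principle of descent*: if $z_N\to z$, then $\limsup\int\log|z_N-r|\,d\mu_N\le\int\log|z-r|\,d\mu$ (Saff and Totik, 1997, Theorem I.6.8).

For the second, let $H\not\equiv0$ be even and entire, with $|H(z)|\le e^{L|\operatorname{Im}z|}$, and let $r_1,\dots,r_m\in(0,q)$ be among its zeros. Then

$$
\log|H|-L\operatorname{Re}s+\sum_iG(\cdot,r_i)\quad\text{is subharmonic and }\le0\text{ on }\mathcal D.
\tag{7}
$$

Indeed, $He^{-Ls}\prod_i\frac{s+s(r_i)}{s-s(r_i)}$ is holomorphic and bounded on $\mathcal D$, with modulus at most $1$ on the slits.

**Lemma 6.** *Assume N1, and let $f_N\in\mathcal P_{L_N}(B_N)$ for $N$ in an infinite set. Then $\liminf L_N/N\ge2\sigma$. If N2 also holds and $L_N/N\to2\sigma$, then*

$$
\frac1{2N}\log\max_\Omega(1-f_N)\to\gamma .
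$$

*In this case $\gamma\le0$, and $f_N(\beta)\to1$ at every $\beta\in\Omega$ with $\Lambda(\beta)<0$.*

*Proof.* By Rolle's theorem, $f_N'$ has zeros $r_1\le\dots\le r_{2N-1}$ that interlace the doubled nodes, with $r_1=\min B_N$. Their counting measure, divided by $2N$, converges to $\mu$. Put

$$
W_N=L_N\operatorname{Re}s-\sum_iG(\cdot,r_i),\qquad h_N=\log|f_N'/L_N|-W_N .
$$

By (7), $h_N\le0$ is subharmonic. Since $f_N(0)=0$ and $f_N(r_1)=1$, some $\xi_N\in(0,r_1)$ has $f_N'(\xi_N)\ge1/b$. The function $W_N$ decreases on $[0,r_1)$, so

$$
0\ge h_N(\xi_N)\ge-\log(bL_N)-W_N(0)=-\log(bL_N)-q(L_N-2\sigma N)+o(N).
\tag{8}
$$

This proves the first assertion.

Now assume N2 and $L_N/N\to2\sigma$. A nondegenerate closed interval $K\subset\Omega$ contains a node for large $N$. Integrating $f_N'$ from that node gives $\max_K(1-f_N)\le bL_N\exp(\max_KW_N)$. By the principle of descent,

$$
\limsup\frac1{2N}\log\max_K(1-f_N)\le\max_K\Lambda .
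$$

This gives the upper bound on the rate and the pointwise convergence.

For the lower bound, put $\epsilon_N=\max_\Omega(1-f_N)$ and take any subsequence on which $(2N)^{-1}\log\epsilon_N\to\rho\in[-\infty,0]$. By (8), $\sup_{[0,b]}h_N/N\to0$. The compactness theorem for subharmonic functions (Hörmander, 1990, Theorem 4.1.9) gives a further subsequence on which $h_N/N$ converges in $L^1_{\rm loc}(\mathcal D)$ and almost everywhere. The limit is a subharmonic function $h\le0$ with $\max_{[0,b]}h=0$. The maximum principle forces $h\equiv0$. Therefore $(2N)^{-1}\log|f_N'|\to\Lambda$ almost everywhere in the upper half-plane.

Let $\omega$ be the harmonic measure of $\Omega$ in that half-plane. The two-constants theorem gives

$$
|1-f_N(z)|\le2e^{L_N\operatorname{Im}z}\epsilon_N^{\omega(z)}.
$$

Cauchy's estimate on discs of radius $1/N$ then yields $\Lambda(z)\le\sigma\operatorname{Im}z+\rho\,\omega(z)$, first almost everywhere and then everywhere by continuity. Letting $z$ approach interior points of $\Omega$, and using N2, gives $\gamma\le\rho\le0$. ∎

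The next lemma gives the matching construction. The last assertion is the only one that depends on the sign of $\gamma$.

**Lemma 7.** *Assume N1 and fix $\epsilon>0$. For large $N$, $B_N$ has an annihilator $F_N$ of type at most $(\sigma+\epsilon)N$ with*

$$
F_N(0)=1,\qquad |F_N|\le1\text{ on }[0,a],\qquad |F_N|\le\tfrac12\text{ on }[b,\infty).
$$

*If $\gamma\le0$, then also $|F_N|\le\frac12$ on $[a,b]$.*

*Proof.* See Appendix C. ∎

### 3.2 A dichotomy for optimal policies

**Theorem 8 (Convergence or failure).** *Assume N1 and N2. Let $x^N$ be the ensemble trajectory under any optimal policy for $B_N$.*

*(i) If $\gamma\le0$, then*

$$
\frac{L(B_N)}N\to2\sigma,\qquad \frac1N\log\max_{\Omega}|x^N(T,\cdot)-e_1|\to\gamma,
$$

*and $x^N(T,\beta)\to e_1$ at every $\beta\in\Omega$ with $\Lambda(\beta)<0$.*

*(ii) If $\gamma>0$, there is $\eta>0$ such that, for all large $N$, at least $\eta N$ spins in $\Omega$ end at $-e_1$. Moreover, the set $\{\beta\in\Omega:x_1^N(T,\beta)<0\}$ has measure at least $\eta$.*

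*Proof.* (i) Lemmas 4 and 7 and Theorem 5 give $L(B_N)\le2(\sigma+\epsilon)N$ for large $N$. The assertions follow from Lemma 6 and (3).

(ii) By Lemma 6, $\liminf L(B_N)/N>2\sigma$. Choose $\epsilon>0$ such that $L:=L(B_N)\ge(2\sigma+4\epsilon)N$ for large $N$. Let $f$ be an optimal profile, and consider the finite set $Z=\{\beta\in\Omega:f(\beta)=-1\}$. We claim that

$$
|Z|>\epsilon aN/\pi.
\tag{9}
$$

Suppose not. Apply Lemma 4 to the annihilator $F_N(z)\prod_{r\in Z}\cos(\pi z/(2r))$. The resulting $g$ is bounded on $\mathbb R$ and has type at most $(2\sigma+3\epsilon)N$. On $[0,\infty)$ it satisfies $g\le1$, with $g\ge0$ outside $\Omega$ and $g=1$ on $Z$. Take $\phi$ from (4), and for $0<\theta<1$ put

$$
f_\theta=(1-\theta)f+\theta\phi g .
$$

This function is odd and has type at most $L$. The function $1-f_\theta$ vanishes doubly on $B_N$, and $1-f_\theta\ge\theta(1-\phi)$ on $[0,\infty)$.

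Where $g\ge0$, we have $f_\theta\ge-1+\theta$. The closure of $\{\beta\ge0:g(\beta)<0\}$ is a compact subset of $\Omega\setminus Z$, on which $f$ stays away from $-1$. Hence $\inf_{[0,\infty)}f_\theta>-1$ for small $\theta$. So $f_\theta$ is a strict member of $\mathcal P_L(B_N)$, and Lemma 3 gives $L(B_N)<L$. This contradiction proves (9).

Finally, let $K$ be a component of $\{\beta\in\Omega:f(\beta)<0\}$ containing $m\ge1$ points of $Z$. Since $f=1$ at the nodes, $f$ vanishes at an endpoint $\xi$ of $K$. Each point of $Z$ is at least a double zero of $1+f$. Jensen's formula on the circle of radius $e|K|$ about $\xi$ gives $2m\le\log2+eL|K|$, so $|K|\ge m/(eL)$. Summing over components and using $L\le\pi N/a$, we find that the total measure is at least $\epsilon a^2/(e\pi^2)$. ∎

## 4. Moment Filtration, Sampling, and Sharp Costs of Robustness

In this section we evaluate the criterion of Theorem 8 for moment hierarchies and for sampled populations. We then use the same tools to find limits that hold for all policies.

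### 4.1 The critical inhomogeneity

Let $\mu_\delta$ be either the arcsine law or the uniform law on $[1-\delta,1+\delta]$. Both satisfy N2. For the arcsine law, $M(b+)=-\infty$. For the uniform law,

$$
2\delta M(q)=b\operatorname{arccosh}\frac qb-a\operatorname{arccosh}\frac qa,\qquad
\sigma=\frac1\delta\Big(\arcsin\frac bq-\arcsin\frac aq\Big),
\tag{10}
$$

so $M(b+)<0$. Thus the zero required in N1 exists in both cases.

**Lemma 9.** *For either family and each $\xi\in[-1,1]$, the value $\Lambda_\delta(1+\delta\xi)$ is strictly increasing in $\delta\in(0,1)$.*

*Proof.* Dilating $\mu$ dilates $q$ and the argument of $\Lambda$ by the same factor. We may therefore work on $[h-1,h+1]$ with $h=1/\delta$ and $\beta=h+\xi$, so that changing $h$ translates the measure. Write $s=s(\beta)$. Then

$$
\Lambda(\beta)=\sigma s+\int\big[\log|\beta-r|+\log(\beta+r)-2\log(s+k)\big]d\mu,\qquad
\sigma=\frac2q\int\operatorname{arccosh}\frac qr\,d\mu .
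\tag{11}
$$

Regard these expressions as functions of $(q,h)$. The zero $q(h)$ is smooth by the implicit function theorem. At this zero, $\partial_q\sigma=-2M/q^2=0$, and so

$$
\partial_q\Lambda=\frac qs\Big(\sigma-2\int\frac{d\mu}{k}\Big)=0.
$$

Under translation, $\beta$ and $r$ move at unit speed and $\log|\beta-r|$ is unchanged. Hence

$$
\frac{d\Lambda}{dh}=2\int\Big[-\frac{s}{rk}-\frac{\beta}{sk}+\frac1{\beta+r}+\frac{\beta k+rs}{sk(s+k)}\Big]d\mu
=-2\beta s\int\frac{d\mu}{rk(\beta+r)}<0 .
$$

For the last equality, the second and fourth terms add up to $\frac{r-\beta}{k(s+k)}=\frac{s-k}{k(\beta+r)}$. ∎

**Theorem 10 (Critical inhomogeneity of the moment filtration).** *For the arcsine law, $\gamma(\delta)$ has a unique zero $\delta_c\in(0,1)$, and $\delta_c>0.4$. For every weight $w$ and every choice of optimal policies for the hierarchies (2), the following hold.*

1. *If $\delta<\delta_c$, the minimum energy is $(4\sigma^2+o(1))N^2/T$. The uniform error over the ensemble is $e^{(\gamma+o(1))N}$, with $\gamma<0$.*
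2. *If $\delta=\delta_c$, the same energy formula holds, and $x^N(T,\cdot)\to e_1$ in $L^2(\Omega)$.*
3. *If $\delta>\delta_c$, the conclusions of Theorem 8(ii) hold. In particular, $\liminf\|x^N(T,\cdot)-e_1\|_{L^2(\Omega)}>0$.*

*Proof.* For the arcsine law, $\int\log|\beta-r|\,d\mu=\log(\delta/2)$ on $\Omega$. By (11), on $\Omega$ we have

$$
\Lambda'(\beta)=\int\Big[\frac1{\beta+r}-\frac{2\beta}{k(s+k)}\Big]d\mu,
\tag{12}
$$

which is strictly decreasing in $\beta$.

By dominated convergence, $M$ is jointly continuous for $\delta\in[0,1]$ and $q>1+\delta$. It has a unique zero for each such $\delta$, including the endpoints. So $q$ and $\sigma$ are continuous on $[0,1]$. By (11), $\gamma$ is continuous on $(0,1)$, and $\gamma=\log\delta+O(1)$ as $\delta\to0$.

At $\delta=1$ we have $\Lambda(0)=0$, and (12) gives $\Lambda'(0+)=+\infty$. Thus $\Lambda$ is positive at some point of $(0,2)$, and by continuity $\gamma(\delta)>0$ for $\delta$ near $1$. Lemma 9 now shows that $\gamma$ has exactly one zero $\delta_c$.

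The three cases follow from Proposition 1 and Theorem 8. In the critical case, strict concavity gives $\Lambda<0$ on $\Omega$ except at one point, and dominated convergence applies.

It remains to check $\delta=0.4$. Here $\int r^2d\mu=1.08$ and $\int\log r\,d\mu=\log\frac{1+\sqrt{0.84}}2>-0.043$. With $\bar k=\sqrt{1.75^2-1.08}$, Jensen's inequality gives

$$
M(1.75)\le\log(1.75+\bar k)+0.043-1.75/\bar k<0.
$$

Hence $q>1.75$. For $k_a=s(a)$ and $k_b=s(b)$, this gives $k_a>1.64$, $k_b>1.05$ and $k_a/k_b<1.57$. Convexity of $1/s$ gives $\sigma\le1/k_a+1/k_b$, and concavity of the logarithm gives $\int\log(\beta+r)\,d\mu\le\log2.4$. By (11),

$$
\Lambda\le\log0.48+s\Big(\frac1{k_a}+\frac1{k_b}\Big)-2\log(s+k_b)\quad\text{on }\Omega .
$$

The right side is convex in $s\in[k_b,k_a]$. At the two endpoints it is at most $\log0.48+2-2\log2.1$ and $\log0.48+2.57-2\log2.69$. Both numbers are negative. ∎

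**Theorem 11 (Convergence of uniform sampling).** *Let $B_N$ consist of $N$ equally spaced points of $\Omega$, or of the first $N$ terms of an independent uniform sample. For every $\delta\in(0,1)$, the optimal policies excite the ensemble with uniform error $e^{(\gamma+o(1))N}$, where $\gamma<0$. In the random case this holds almost surely.*

*Proof.* In both cases $\mu$ is the uniform law, so it suffices to prove $\gamma<0$. Let $\delta\to1$. By (10), $M(q)\to\operatorname{arccosh}(q/2)>0$ for each fixed $q>2$. Hence $q(\delta)\to2$ and $\sigma\to\pi/2$.

Fix $\xi\in[-1,1]$, and write $1+\xi=2\cos\alpha$ with $\alpha\in[0,\pi/2]$. Fatou's lemma and the substitution $r=2\cos\theta$ give

$$
\limsup_{\delta\to1}\Lambda_\delta(1+\delta\xi)\le\pi\sin\alpha-\int_0^{\pi/2}\log\Big|\frac{\sin\alpha+\sin\theta}{\sin\alpha-\sin\theta}\Big|\sin\theta\,d\theta=0 .
$$

The integral is evaluated from the Fourier series $4\sum_{m\text{ odd}}m^{-1}\sin m\alpha\sin m\theta$ of the logarithm. By Lemma 9, $\Lambda_\delta<0$ throughout $\Omega$ for every $\delta<1$. ∎

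The roles familiar from Runge's phenomenon are thus reversed: equally spaced nodes always succeed, while Gauss nodes can fail.

**Remark 12 (Terminal penalties).** Theorem 10 does not conflict with convergence results for a fixed terminal penalty. The failure does persist for large penalties. Fix $N$ and let the penalty weight tend to infinity. The penalized minimizers have bounded energy, their weak limit points are minimum-energy solutions of (2), and their terminal states converge uniformly along the corresponding subsequences. So for $\delta>\delta_c$, the $L^2$ error stays bounded below if the weight grows fast enough with $N$.

### 4.2 Sharp costs over all policies

Let $\ell(\varepsilon)$ be the least area of a policy with $\max_\Omega|x(T,\cdot)-e_1|\le\varepsilon$. Define $q>b$ and $I$ by

$$
\chi(r)=\frac{r\sqrt{q^2-r^2}}{\sqrt{|(r^2-a^2)(r^2-b^2)|}},\qquad I=\int_0^a\chi\,dr=\int_b^q\chi\,dr .
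\tag{13}
$$

After division by $\sqrt{q^2-b^2}$, the first integral decreases in $q$, while the second increases from $0$ to $\infty$. So (13) has exactly one solution.

**Theorem 13 (Sharp cost of accuracy).** *For every $\delta\in(0,1)$,*

$$
\ell(\varepsilon)=\Big(\frac2I+o(1)\Big)\log\frac1\varepsilon\qquad\text{as }\varepsilon\to0 .
$$

*This is attained by optimal policies for nodes whose limiting distribution has density proportional to $\chi$ on $\Omega$.*

*Proof.* Write that distribution as $d\mu=(c/\pi)\chi\,dr$, and define $\sigma$ and $\Lambda$ by (6), using the $q$ of (13). The density belongs to $L^{3/2}$, so N2 holds. The Cauchy transform of the arcsine law on $[a^2,b^2]$ gives

$$
c+\int\frac{2k\,d\mu(r)}{r^2-z^2}=\frac{c\,s(z)^2}{\sqrt{(a^2-z^2)(b^2-z^2)}},
$$

where the root is positive on $(-a,a)$ and negative on $(b,\infty)$. Setting $z=q$ shows that $c=\sigma$.

Differentiating (6) now shows that $\Lambda'$ equals $-\sigma\chi$ on $(0,a)$, $0$ on $(a,b)$, and $\sigma\chi$ on $(b,q)$. Since $\Lambda(q)=0$, condition (13) gives

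$$
\Lambda=-\sigma I\text{ on }\Omega,\qquad\Lambda\le0\text{ on }[0,a],\qquad\Lambda(0)=0 .
$$

So N1 holds with this $q$. Theorem 8(i) gives area $(2\sigma+o(1))N$ and error $e^{-(\sigma I+o(1))N}$. This proves the upper bound.

For the lower bound, suppose that $0<\kappa<2/I$ and that area $L=\kappa\log(1/\varepsilon)$ suffices along a sequence $\varepsilon\to0$. The profiles $f\in\mathcal P_L$ satisfy $|1-f|\le e^{-2L/\kappa}$ on $\Omega$. Apply the two-constants theorem in $\{|z|<2b\}\setminus\Omega$. Since $2/\kappa>I$, there are $\eta>0$ and a fixed complex neighborhood of $\Omega$ on which $|1-f|\le e^{-(I+\eta)L}$ for large $L$. Cauchy's estimate and symmetry give $|f'|\le Le^{-(I+\eta)L}$ on $E=\Omega\cup(-\Omega)$.

The function $\log|f'/L|-L\Lambda/\sigma$ is subharmonic and bounded above on $\mathcal D\setminus E$. It is at most $0$ on the slits and at most $-\eta L$ on $E$. The harmonic measure of $E$ in this domain has a positive lower bound $\omega_0$ on $[0,a]$. Therefore $|f'|\le Le^{-\eta\omega_0L}$ on $[0,a]$. This forces $f(a)\to0$, whereas $f(a)\to1$. ∎

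Finally, we let all nodes coincide. Let $\vartheta>0$ solve $\vartheta\tanh\vartheta=1$. The number $\lambda=1/\sinh\vartheta=0.66274\ldots$ is the Laplace limit of Kepler's equation.

**Theorem 14 (Robust speed limit).** *For either target $x_F=e_1$ or $x_F=-e_3$, the least area of a policy with $x(T,\beta)=x_F+O((\beta-1)^N)$ is $(4\lambda+o(1))N$. For $x_F=-e_3$, it is at least $4\lambda N$ for every $N$.*

*Proof.* Take $a=b=1$, so that $\mu$ is the unit mass at $1$. Then N1 holds with $q=\cosh\vartheta$, $\sigma=2\lambda$ and $\gamma=-\infty$. For $x_F=e_1$, the lower bound is the first part of Lemma 6. The upper bound follows from Lemmas 4 and 7 and Theorem 5.

For $x_F=-e_3$, the even function $H=(1+x_3(T,\cdot))/2$ equals $|x+e_3|^2/4$ on $\mathbb R$. It therefore vanishes to order $2N$ at $1$, and $H(0)=1$. Evaluating (7) at $0$ gives $\ell q\ge2NG(0,1)=2N\sigma q$, that is, $\ell\ge4\lambda N$. The matching policies are constructed in Appendix D. ∎

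### 4.3 Examples

The following values are approximate evaluations of (5), (6) and (13). They carry no certified error bounds and are not used in any proof.

| Design | $\gamma$ at $\delta=0.4$ | $\gamma$ at $\delta=0.9$ | Area per node at $\delta=0.4$ |
|---|---|---|---|
| Moment filtration | $-1.05$ | $+0.24$ (fails) | $2.71$ |
| Uniform sampling | $-0.74$ | $-0.04$ | $2.69$ |

The threshold is $\delta_c\approx0.82$, roughly a tenfold spread in field strength. At the value $\delta=0.4$ used by Zhang and Li (2025), the moment filtration spends area about $2.6\log(1/\varepsilon)$ and uniform sampling about $3.6\log(1/\varepsilon)$. The optimum over all policies is about $2.46\log(1/\varepsilon)$. In that regime, moments are nearly optimal.

## 5. Conclusion

Minimum-energy policies that steer the truncated moment systems exactly excite the Bloch ensemble if and only if $\delta\le\delta_c$, whereas uniform sampling succeeds for all $\delta<1$. The potential that locates this threshold also gives the sharp costs of accuracy and of high-order robustness. We have not determined the leading constant of the hierarchy energy for $\delta>\delta_c$, or whether convergence at $\delta=\delta_c$ is uniform.

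## Appendix A. Proof of Lemma 2

We induct on $d$. If $d=0$, then $X\equiv e_3$. Otherwise write $X=\sum_{|j|\le d}X_je^{ij\theta}$, where we may assume $X_d\ne0$.

Reality and symmetry give $\overline{X_d}=DX_d$. The two highest coefficients of the identity $X\cdot X=1$ give $X_d\cdot X_d=X_d\cdot X_{d-1}=0$, where the product is bilinear. Hence $X_d$ is a real multiple of $e_3-i\mathbf n$ for a real unit vector $\mathbf n\perp e_3$.

Choose constants $u,v$ with $(-u,v,0)=\mathbf n$. Then $AX_d=iX_d$ and

$$
e^{-\theta A}=e^{-i\theta}\Pi_++\Pi_0+e^{i\theta}\Pi_-,
$$

where $\Pi_+$, $\Pi_0$ and $\Pi_-$ project orthogonally onto $\mathbb CX_d$, $\ker A$ and $\mathbb C\overline{X_d}$. The coefficients of $Y=e^{-\theta A}X$ of orders $d+1$ and $d$ are $\Pi_-X_d$ and $\Pi_0X_d+\Pi_-X_{d-1}$. Both vanish. Since $Y$ is real and $DAD=-A$, it satisfies the hypotheses with degree $d-1$. Follow a policy for $Y$ by the constant pulse $A$ of area $h$, and rescale time to $[0,T]$.

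For the last assertion, let $g$ be the given polynomial. The Fejér–Riesz theorem gives $(1+g)/2=|p|^2$ with $p(\theta)=\sum_{j=0}^dp_je^{ij\theta}$. Set $W(\theta)=2e^{-id\theta}p(\theta)\overline{p(-\theta)}$. Then $W$ has degree at most $d$, and

$$
|W|^2=1-g^2,\qquad W(0)=1,\qquad W(-\theta)=\overline{W(\theta)}.
$$

Take $X=(g,\operatorname{Im}W,\operatorname{Re}W)$. ∎

## Appendix B. Proof of Lemma 3

Let $f$ be strict, and write $\operatorname{sinc}z=(\sin z)/z$. For large $R$, put

$$
f_R(z)=f\Big(\big(1-\tfrac2{LR}\big)z\Big),\qquad K_R(z)=\operatorname{sinc}^2\frac z{2R},\qquad
g_R(\beta)=\sum_{j\in\mathbb Z}(f_RK_R)(\beta+2\pi Rj).
$$

The function $f_RK_R$ is integrable and has type at most $L-1/R$. By the Paley–Wiener theorem and Poisson summation, $g_R$ is an odd trigonometric polynomial in $\beta/R$ of degree at most $RL-1$. Since $\sum_jK_R(\beta+2\pi Rj)=1$, on $\mathbb R$ we have

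$$
1-|g_R|\ge K_R(1-|f_R|),\qquad |g_R-f_R|\le2(1-K_R).
\tag{14}
$$

Thus $g_R\in\mathcal P_L$, and $g_R\to f$ locally uniformly on $\mathbb C$ by Vitali's theorem.

Next we restore the conditions at the nodes. They prescribe $2N$ values and derivatives. These $2N$ functionals are linearly independent on the span of the functions $\sin\omega\beta$ with rational $\omega\in(0,L/2)$. Otherwise, a nontrivial exponential polynomial in $\omega$ would vanish on an interval. Fix finitely many sine sums dual to the functionals, and let $R$ run through the multiples of a common denominator of their frequencies.

Adding a combination of these sums, with coefficients tending to $0$, gives $\tilde g_R$ such that $\prod_j(z-\beta_j)^2$ divides $1-\tilde g_R$. Its degree in $\beta/R$ is still at most $RL-1$.

Let $b'=1+\max B$. By Cauchy's formula, $(1-\tilde g_R)/\prod_j(\beta-\beta_j)^2$ converges uniformly on $[0,b']$ to the corresponding quotient for $f$, which is positive. Also, $\tilde g_R\to f>-1$ uniformly there. So $|\tilde g_R|\le1$ on $[0,b']$ for large $R$.

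On $[b',\pi R]$ we have $K_R\ge4/\pi^2$, and strictness bounds $1-|f_R|$ below by a positive constant independent of large $R$. By (14), $|\tilde g_R|\le1$ there too. Oddness and periodicity extend this bound to $\mathbb R$.

Lemma 2 with $h=1/R$ now gives a policy with profile $\tilde g_R$ and area at most $L-1/R$. It excites $B$. ∎

## Appendix C. Proof of Lemma 7

**A product representation.** Let $\nu$ be the image, under $p\mapsto\sqrt{q^2+p^2}$, of the measure

$$
\frac1\pi\Big(\sigma-\int\frac{2k\,d\mu}{k^2+p^2}\Big)dp=\frac2\pi\Big(\int\frac{p^2\,d\mu}{k(k^2+p^2)}\Big)dp,\qquad p>0 .
$$

It is a positive measure of infinite mass on $[q,\infty)$. It has bounded density and satisfies $\nu([q,r])\le\sigma r/\pi$.

For $\operatorname{Re}s\ge0$ and $k>0$, we have the classical integrals

$$
\frac1\pi\int_0^\infty\log\Big|\frac{p^2+s^2}{p^2+q^2}\Big|dp=\operatorname{Re}s-q,\qquad
\frac1\pi\int_0^\infty\log\Big|\frac{p^2+s^2}{p^2+q^2}\Big|\frac{k\,dp}{k^2+p^2}=\log\Big|\frac{s+k}{q+k}\Big| .
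$$

The quantity $1-z^2/r^2$ equals $(p^2+s^2)/(p^2+q^2)$ when $r^2=q^2+p^2$. It equals $(s^2-k^2)/(q^2-k^2)$ when $r\in\Omega$. Therefore

$$
\int\log|1-z^2/r^2|\,d(\mu+\nu)(r)=\Lambda(z)-\Lambda(0)=\Lambda(z),
\tag{15}
$$

with $\Lambda=0$ on $[q,\infty)$. For $\beta\in[b,q]$ we have $G(\beta,r)=2\operatorname{artanh}(s/k)\ge2s/k$. Hence $\Lambda\le0$ on all of $[b,\infty)$.

**Discretization.** Choose $t_i$ with $N\nu([q,t_i])=i$ for $i\ge1$, and set

$$
F_N(z)=\operatorname{sinc}^N(\epsilon z)\prod_{j=1}^N\Big(1-\frac{z^2}{\beta_j^2}\Big)\prod_{i\ge1}\Big(1-\frac{z^2}{t_i^2}\Big).
$$

Since $t_i\ge\pi i/(\sigma N)$, comparison with the product for $\sinh$ shows that $F_N$ has type at most $(\sigma+\epsilon)N$. Each factor equals $1$ at the origin, is at least $1$ on the imaginary axis, and has modulus at most $1$ on $[0,a]$.

Fix $\beta\ge a$. Put $m=1+\log(N(1+\beta))$ and $\psi(r)=\max\{\log|1-\beta^2/r^2|,-m\}$. The counting function of the $t_i$ differs from $N\nu([q,r])$ by at most $1$. Integration by parts therefore bounds $|\sum_i\psi(t_i)-N\int\psi\,d\nu|$ by the variation of $\psi$ on $[q,\infty)$. This variation is at most $2m+\log(1+\beta^2/q^2)$.

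Since $\nu$ has bounded density, removing the cutoff changes $N\int\psi\,d\nu$ by $O(N\beta e^{-m})=O(1)$. Also, there is $\eta>0$ such that $\log|\operatorname{sinc}(\epsilon\beta)|\le-\eta\log(2+\beta)$ for all $\beta\ge a$. Thus

$$
\frac1N\log|F_N(\beta)|\le\Lambda_N(\beta)-\eta\log(2+\beta)+\frac CN\log\big(N(2+\beta)\big),
$$

where $C$ is independent of $N$ and $\beta$, and $\Lambda_N$ is the integral in (15) with $\mu_N$ in place of $\mu$.

Let $S=[b,\infty)$, or $S=[a,\infty)$ if $\gamma\le0$. Then $\Lambda\le0$ on $S$. On $[q,\infty)$, the difference

$$
\Lambda_N(\beta)-\Lambda(\beta)=\int\log(r^{-2}-\beta^{-2})\,d(\mu_N-\mu)(r)
$$

tends to $0$ uniformly. On the remaining bounded part of $S$, the principle of descent applies. Hence $\limsup_N\sup_S\Lambda_N\le0$. For large $N$ we conclude that $|F_N(\beta)|\le(2+\beta)^{-\eta N/2}\le\frac12$ on $S$. ∎

## Appendix D. Construction of Inversion Policies

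Take $F_N$ from Lemma 7 with $a=b=1$, and put $\tau=(2\lambda+\epsilon)N$. Periodize $F_NK_R$ as in Appendix B. This gives even trigonometric polynomials in $\beta/R$, of degree at most $R\tau+1$. They are bounded by $\frac12$ on $[1,\pi R]$ and converge locally uniformly to $F_N$.

A cosine correction that tends uniformly to $0$, constructed as in Appendix B, restores the zero of order $N$ at $1$. Divide by the value at $0$, which tends to $1$. In the variable $y=\sin^2(\beta/(2R))$, we obtain for large $R$ a polynomial

$$
\prod_{i=1}^d(1-c_iy),\qquad d\le R\tau+1 .
$$

It is bounded by $1$ on $[y_1,1]$, where $y_1=\sin^2(1/(2R))$, and at least $N$ of the $c_i$ equal $1/y_1$.

Replace each $c_i\in\mathbb C$ by the nearest point of $[1,1/y_1]$. For $y\in[y_1,1]$, this does not increase $|1-c_iy|=y\,|1/y-c_i|$. The new polynomial $P$ has all its zeros in $[y_1,1]$, keeps the zero of order $N$ at $y_1$, and satisfies $P(0)=1$. Hence there is $y_*\ge1$ such that $|P|\le1$ on $[0,y_*]$ and $|P|\ge1$ elsewhere on $\mathbb R$.

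Put $p(y)=P(y_*y)$. The polynomial $(1-p^2)/(4y(1-y))$ is nonnegative on $\mathbb R$. It therefore equals $|Q(y)|^2$ there, for a complex polynomial $Q$ of degree $d-1$. With $y=\sin^2(\theta/2)$, define

$$
X_1+iX_2=2p(y)Q(y)\sin\theta,\qquad X_3=2p(y)^2-1 .
$$

Then $X$ satisfies the hypotheses of Lemma 2 with degree $2d$. Choose $h\in(0,1/R]$ with $\sin^2(h/2)=y_1/y_*$. The resulting policy has $x(T,\beta)=-e_3+O((\beta-1)^N)$, and its area is at most

$$
2dh\le(4\lambda+2\epsilon)N+2/R.
$$

Since $\epsilon>0$ is arbitrary, this completes the proof of Theorem 14. ∎

## References

L. S. Baker, A. L. P. de Lima, A. Zlotnik, J.-S. Li, and M. J. Martin. Convergence of iterative quadratic programming for robust fixed-endpoint transfer of bilinear systems. arXiv:2403.18131, 2024.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

X. Cao, J. Cui, M. H. Yung, and R.-B. Wu. Robust control of single-qubit gates at the quantum speed limit. arXiv:2309.05360, 2023.

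A. Eremenko and P. Yuditskii. Uniform approximation of sgn x by polynomials and entire functions. *Journal d'Analyse Mathématique*, 101, 2007.

G. H. Golub and J. H. Welsch. Calculation of Gauss quadrature rules. *Mathematics of Computation*, 23, 1969.

J. J. Holt and J. D. Vaaler. The Beurling–Selberg extremal functions for a ball in Euclidean space. *Duke Mathematical Journal*, 83, 1996.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.

B. Lewitan. Über eine Verallgemeinerung der Ungleichungen von S. Bernstein und H. Bohr. *Doklady Akademii Nauk SSSR*, 15, 1937.

J.-S. Li and N. Khaneja. Ensemble control of Bloch equations. *IEEE Transactions on Automatic Control*, 54, 2009.

F. Littmann. Entire approximations to the truncated powers. *Constructive Approximation*, 22, 2005.

G. H. Low, T. J. Yoder, and I. L. Chuang. Methodology of resonant equiangular composite quantum gates. *Physical Review X*, 6:041067, 2016.

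X. Ning, G. Cheng, W. Zhang, and J.-S. Li. Legendre-moment transform for linear ensemble control and computation. arXiv:2401.01770, 2024.

J. Pauly, P. Le Roux, D. Nishimura, and A. Macovski. Parameter relations for the Shinnar–Le Roux selective excitation pulse design algorithm. *IEEE Transactions on Medical Imaging*, 10, 1991.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

A. Scagliotti. Optimal control of ensembles of dynamical systems. *ESAIM: Control, Optimisation and Calculus of Variations*, 29, 2023.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

B. T. Torosov and N. V. Vitanov. Smooth composite pulses for high-fidelity quantum information processing. *Physical Review A*, 83:053420, 2011.

L. Van Damme, Q. Ansel, S. J. Glaser, and D. Sugny. Robust optimal control of two-level quantum systems. *Physical Review A*, 95:063403, 2017.

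T. J. Yoder, G. H. Low, and I. L. Chuang. Fixed-point quantum search with an optimal number of queries. *Physical Review Letters*, 113:210501, 2014.

J. Zeng and X.-H. Deng. Fundamental costs of noise-robust quantum control: Speed limits and complexity. arXiv:2510.07183, 2025.

W. Zhang and J.-S. Li. Reinforcement learning for infinite-dimensional systems. *Journal of Machine Learning Research*, 26, 2025. arXiv:2409.15737.
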